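# A SQUARE-ROOT LAW FOR ORDER MARGINALIZATION ON INDEPENDENT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy that builds an independent set one vertex at a time is rewarded for the set, but its score also depends on the order. With unit rates, the total variance of this score is about the expected solution size $\bar L$. Marginalizing all orders would reduce it to the Fisher information trace $\mathcal I$ of the set, which can be far smaller. We determine how much of this reduction can be guaranteed in polynomial time: the answer is the geometric mean $\sqrt{\bar L\,\mathcal I}$. We give an unbiased estimator that meets this bound for every graph and all fixed rates. A second estimator runs in linear time, loses at most a factor of three, and satisfies a covariance-matrix bound that passes through any network. Up to a logarithm, its variance bound extends to greedy sampling from every downward-closed family. Conversely, unless all problems with logspace statistical zero-knowledge proofs are in BPP, no polynomial-time estimator improves the geometric mean by any constant factor, at any value of $\mathcal I/\bar L$. This holds for unit rates and for orders drawn from the policy itself.

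## 1 INTRODUCTION

Constructive neural solvers often predict one rate per vertex, sample a maximal independent set greedily, and learn from the reward of that set by policy gradients (Williams, 1992). Many orders produce the same set, and the choice among them adds noise to the gradient. The conditional expectation of the score given the set removes all of this noise, but it is a sum over factorially many orders. The same obstacle arises for random subsets, matchings and spanning trees (Struminsky et al., 2021).

Shared Order Marginalization, or SOM (Anonymous, 2027), evaluates part of this sum exactly. For a solution of size $2K$ it averages $K2^K$ orders at cost $O(n+m+K^2)$, on a graph with $n$ vertices and $m$ edges. It never increases covariance, and it removes all order noise on a unit-rate star. Its authors point out that neither this example nor the size of the family gives a guarantee across graphs. This leaves a basic question: how close to complete marginalization can an efficient estimator come on every graph?

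We answer it in terms of the expected solution size $\bar L$ and the variance $\mathcal I$ left by complete marginalization. Variance $\sqrt{\bar L\,\mathcal I}$ is always achievable. Our estimators condition each coordinate on a different record, chosen so that only the acceptance of that one vertex remains random. They need no additional reward evaluations.

We then prove that both the exponent $1/2$ and the constant $1$ are optimal under a standard worst-case assumption. The hardness of either graph isomorphism or quadratic residuosity suffices. The proof shows that uniform random greedy can compute on secrets stored in its order, while its output set reveals essentially only the result. The bound covers every polynomial-time method, including larger order families and Markov chains. Appendix A identifies the earlier ideas used in both directions.

## 2 PRELIMINARY AND CHALLENGE

### 2.1 The policy and its scores

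Let $G=(V,E)$ be a nonempty simple graph with rates $\lambda_v=e^{z_v}$. Write $\lambda(A)=\sum_{v\in A}\lambda_v$, and let $N(\cdot)$ and $N[\cdot]$ denote open and closed neighborhoods. Put $A_1=V$. At step $t$ the policy draws $y_t$ from the distribution $\nu_{t,v}=\lambda_v\mathbf 1\{v\in A_t\}/\lambda(A_t)$ and sets $A_{t+1}=A_t\setminus N[y_t]$. It stops when nothing is available, with order $Y=(y_1,\dots,y_L)$ and set $S$. The *raw* and *terminal* scores are

$$s=\nabla_z\log\Pr(Y)=\sum_{t=1}^L(e_{y_t}-\nu_t),\qquad s^\star=\nabla_z\log\Pr(S)=\mathbb E[s\mid S].\tag{1}$$

A random vector $X$ is *valid* if $\mathbb E[X\mid S]=s^\star$. Equivalently, $\mathbb E[R(S)X]=\nabla_z\mathbb ER(S)$ for every reward $R$. A valid vector has mean zero, so its total variance is $\mathbb E\|X\|^2$. Unmarked norms are Euclidean. Define

$$p_v=\Pr(v\in S),\quad \delta_v=\frac{\partial p_v}{\partial z_v},\quad I_v=\mathbb E(s^\star_v)^2,\quad \bar L=\sum_vp_v,\quad \mathcal I=\sum_vI_v,\quad \iota=\frac{\mathcal I}{\bar L}.$$

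The policy has an equivalent description by independent clocks $T_v\sim\mathrm{Exp}(\lambda_v)$. Scan the vertices in clock order and accept each one that has no accepted neighbor. If only $Y$ was stored, the clocks can be drawn afterwards by memorylessness. The waiting time for $y_t$ is $\mathrm{Exp}(\lambda(A_t))$, and a rejected vertex $v$ rings an independent $\mathrm{Exp}(\lambda_v)$ time after its deletion.

### 2.2 What a graph-uniform guarantee means

Every valid $X$ has variance $\mathcal I+\mathbb E\|X-s^\star\|^2$, so $\mathcal I$ is the statistical optimum. The raw score has variance at most $\bar L$, which gives $\iota\le1$. At unit rates,

$$\mathbb E\|s\|^2=\mathbb E\sum_t\bigl(1-|A_t|^{-1}\bigr)\ge\bar L-1-\ln\bar L,$$

because $|A_t|\ge L-t+1$. Per selected vertex, the raw variance is then about $1$ and the optimum is $\iota$.

**Definition 2.1.** A nondecreasing function $\Phi:[0,1]\to[0,\infty)$ is *attainable* if the following holds for every $\varepsilon>0$. Some randomized polynomial-time algorithm, given any unit-rate graph and an order $Y$ drawn from its policy, returns $X$ with

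$$\mathbb E\bigl\|\mathbb E[X\mid S]-s^\star\bigr\|^2\le\varepsilon\bar L,\qquad \mathbb E\|X\|^2\le(\Phi(\iota)+\varepsilon)\bar L.\tag{2}$$

The slack allows finite precision and small bias, and the polynomial may depend on $\varepsilon$. The raw score attains $\Phi\equiv1$. Efficient complete marginalization would attain $\Phi(\iota)=\iota$. We seek the least attainable function. Restricting to unit rates strengthens our lower bound; our upper bounds hold for all rates.

## 3 METHOD

### 3.1 One race for each vertex

Fix a vertex $v$ and leave its status undecided. Start with $U=\{v\}$ and $S_0=\varnothing$, and scan the other vertices in clock order:

- A vertex with a neighbor in $S_0$ is discarded.
- Otherwise, a vertex with a neighbor in $U$ joins $U$.
- Any other vertex joins $S_0$.

Call the final undecided set $U_v$. This is a form of the influenced set of Censor-Hillel et al. (2016). The vertex $v$ is accepted exactly when its clock is the first in $U_v$. We use the score of this single race:

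$$\hat s_v=\mathbf 1\{v\in S\}-\frac{\lambda_v}{\lambda(U_v)}.\tag{3}$$

**Theorem 3.1 (Geometric-mean variance).** For every graph and all positive rates, $\hat s$ is valid and can be computed in $O(n(n+m))$ operations. Each coordinate satisfies

$$\mathbb E\hat s_v^2=\delta_v\le\min\Bigl\{\mathbb Es_v^2,\ \sqrt{p_v(1-p_v)I_v}\Bigr\}.$$

Consequently

$$\mathbb E\|\hat s\|^2\le\sqrt{\bar L\,\mathcal I}.\tag{4}$$

Moreover, $\mathbb E[\|\hat s\|_1\mid S]=\|s^\star\|_1$, the least value possible for a valid estimator.

For example, take the path 0–1–2 with rates $(1,1,2)$, on which Anonymous (2027) shows that the raw score changes sign. If vertex 2 rings before vertex 1, then $U_0=\{0\}$. Otherwise $U_0=V$. Given $S=\{0,2\}$, the value $\hat s_0$ is $3/4$ with probability $1/9$ and zero otherwise. Its mean is $s^\star_0=1/12$. Appendix B.2 proves the theorem.

### 3.2 Linear time and the full covariance

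The $n$ scans can be avoided by retaining a time instead of a set. In the run without $v$, let $\tau_v\in(0,\infty]$ be the first time at which $v$ can no longer be added to the accepted set. Put $a_v=\lambda_v\tau_v$ and $\psi(a)=a/(e^a-1)$, with $\psi(\infty)=0$. Define

$$\check s_v=\begin{cases}\psi(a_v),&v\in S,\\-a_v,&v\notin S.\end{cases}\tag{5}$$

All thresholds can be read from the original run. With $\min\varnothing=\infty$,

$$\tau_v=\begin{cases}\min\{T_u:u\in N(v),\ T_u<T_w\text{ for all }w\in(N(u)\cap S)\setminus\{v\}\},&v\in S,\\ \min\{T_u:u\in N(v)\cap S\},&v\notin S.\end{cases}\tag{6}$$

**Theorem 3.2 (Linear-time covariance bound).** For every graph and all positive rates, $\check s$ is valid. Given the clocks and $S$, it can be computed with $O(n+m)$ arithmetic operations, comparisons and exponentials. It satisfies $\mathbb E\check s_v^2\le3\delta_v$, and hence $\mathbb E\|\check s\|^2\le3\sqrt{\bar L\,\mathcal I}$. In the positive-semidefinite order,

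$$\operatorname{Cov}(\check s)\preceq5\operatorname{diag}(\delta_v)\preceq5\operatorname{diag}\bigl(\sqrt{p_vI_v}\bigr).\tag{7}$$

The constants do not depend on degrees or rate ratios. Appendix B.3 obtains (7) by bounding each absolute row sum of the covariance.

Definition (5) also applies beyond graphs. Take any downward-closed family of feasible subsets of $V$ that contains all singletons. Accept an item at its clock time whenever feasibility permits. This covers sampling without replacement, spanning forests and knapsack constraints.

**Proposition 3.3 (General constraints).** For every such family and all positive rates, $\check s$ is valid, requires $O(n^2)$ feasibility tests, and satisfies

$$\mathbb E\|\check s\|^2\le\sqrt{\bar L\,\mathcal I}\,\bigl(2+\ln(\bar L/\mathcal I)\bigr),$$

where the right side is zero if $\mathcal I=0$.

### 3.3 Why the square root is optimal

Let $\mathsf{SZK_L}$ be the class of promise problems with statistical zero-knowledge proofs whose honest verifier and simulator use logarithmic space. It contains graph isomorphism and quadratic residuosity (Dvir et al., 2011). We read $\mathsf{BPP}$ as a promise class.

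**Theorem 3.4 (Square-root law).** The function $\sqrt\iota$ is attainable. Unless $\mathsf{SZK_L}\subseteq\mathsf{BPP}$, every attainable function satisfies

$$\Phi(\iota)\ge\sqrt\iota\qquad\text{for all }\iota\in[0,1].$$

Some assumption is necessary. If $\mathsf P=\mathsf{NP}$, orders can be resampled given $S$ (Jerrum et al., 1986), and $\Phi(\iota)=\iota$ is attainable.

The proof uses graphs in which a fraction $\rho$ of the selected vertices, the *leaders*, are chosen from very many alternatives and force all the others. The terminal score of a selected vertex is then nearly its posterior probability of being a leader. If $S$ hides the leaders, these probabilities are about $\rho$, and $\iota\approx\rho^2$. If $S$ identifies the leaders, the probabilities are about zero or one, and every valid estimator has variance at least about $\rho\bar L$.

We make these two cases hard to distinguish, even given $Y$. An efficient estimator must then pay $\rho\bar L$ on some graphs where $\rho^2\bar L$ would suffice. Appendices B.4 and B.5 give the construction and the reduction.

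### 3.4 Training with the threshold score

Let a network with parameters $\theta$ produce the log rates, and put $B_\theta=\partial z/\partial\theta$. Draw $N\ge2$ independent solutions with rewards $R_i=R(S_i)\in[0,1]$. With leave-one-out coefficients $c_i=R_i-(N-1)^{-1}\sum_{i'\ne i}R_{i'}$, set

$$\check g=\frac1NB_\theta^{\mathsf T}\sum_ic_i\check s^{(i)},\qquad g^\star=\frac1NB_\theta^{\mathsf T}\sum_ic_is^\star(S_i).$$

Computing $\check g$ takes one backward pass through the network.

**Proposition 3.5 (Distance from complete marginalization).** The estimator $\check g$ is unbiased for $\nabla_\theta\mathbb ER(S)$, and

$$0\preceq\operatorname{Cov}(\check g)-\operatorname{Cov}(g^\star)\preceq\frac5NB_\theta^{\mathsf T}\operatorname{diag}\bigl(\sqrt{p_vI_v}\bigr)B_\theta.$$

This bound uses the information in each vertex coordinate. One might hope to use only the information in the parameter direction of interest. That is not possible in polynomial time.

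**Proposition 3.6 (No square-root law in a single direction).** Assume $\mathsf{SZK_L}\not\subseteq\mathsf{BPP}$. Suppose a randomized polynomial-time algorithm receives a unit-rate graph, a vector $b\in\{0,\pm1\}^V$ and $Y$. Suppose its output $g$ always satisfies $\mathbb E[g\mid S]=\langle b,s^\star\rangle$ and $\mathbb Eg^2=O(\sum_vb_v^2p_v)$, as the raw score does. Then for every $\varepsilon>0$ some graph and direction satisfy

$$\mathbb E\langle b,s\rangle^2\le2,\qquad \mathbb E\langle b,s^\star\rangle^2\le\varepsilon,\qquad \mathbb Eg^2\ge1-\varepsilon.$$

Appendix B.6 proves both propositions.

## 4 EXACT COMPARISONS

We report no experiments. Two calculations show how the guarantee relates to cyclic averaging.

**SOM can miss the bound by an unbounded factor.** Take an edgeless graph with at least two groups of four vertices, and give group $i$ the rate $\epsilon^i$. The output is deterministic, so $\mathcal I=0$ and $\hat s=\check s=0$. As $\epsilon\to0$, the groups appear in order and each is uniformly permuted. The raw scores within a group tend to $(9,5,-1,-13)/12$. SOM averages cyclic rotations of consecutive pairs and orientations within pairs. Every nontrivial rotation has vanishing weight, so its scores tend to $(7,7,-7,-7)/12$. Its variance tends to $49n/144$, against $69n/144$ for the raw score.

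**SOM can be better on a particular graph.** Take the unit-rate complete multipartite graph with $M$ parts of size $r$. Here $s^\star=\mathbf 1_S/r-\mathbf 1/n$. Thus $\mathcal I=(1-1/M)/r$, while $\mathbb E\|\hat s\|^2=1-1/M$. SOM places each selected vertex at every position with equal weight and returns $s^\star$. Theorem 3.4 says that no efficient method achieves such an improvement on all graphs.

## 5 CONCLUSION

Under a standard assumption, the best polynomial-time guarantee for order marginalization is the geometric mean of the expected solution size and the terminal Fisher information. A linear-time estimator meets it within a factor of three, and its covariance bound applies to any network that predicts fixed rates. The results concern variance per sampled solution and do not establish faster training. The hard graphs are engineered, so natural graph classes may allow better bounds. Our estimators do not cover rates that change during construction, and we do not know whether the logarithm in Proposition 3.3 is necessary.

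## STATEMENT OF AI USE

This paper was written by an AI system. Its proofs have not been formally verified.

## A RELATED WORK

### A.1 Averaging construction orders

The question comes from Anonymous (2027), who defines the residual variance relative to $s^\star$ and measures it on small graphs. Struminsky et al. (2021) compare the scores of the clocks, the execution trace and the final structure. They show that variance decreases along this sequence, and use the trace when the last score is unavailable. Kool et al. (2020) marginalize the order of samples drawn without replacement. Sornwanee (2026) studies gradients from one reward query for product Bernoulli laws. We know of no earlier efficient estimator with a graph-uniform bound that vanishes with $\iota$, and of no corresponding lower bound.

### A.2 Conditioning one coordinate

Integrating one variable while fixing the rest underlies smoothed perturbation analysis (Gong & Ho, 1987) and local expectation gradients (Titsias, 2015). The latter evaluate the objective at alternative outcomes. Leave-one-out thresholds are used in priority sampling (Duffield et al., 2007) and in rank-conditioned policy gradients (Jolly & Xavier, 2026). Equation (5) applies these ideas while also conditioning on the observed set. Our contribution is its variance and covariance analysis, together with the linear-time evaluation.

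Censor-Hillel et al. (2016) introduced influenced sets for dynamic independent-set algorithms. For uniform orders, they showed that the set depends only on the relative orders inside and outside it. Lemma B.3 is a version of their observation, which we reprove in the form needed here. Equation (9) is the standard hierarchy of rate equations for random sequential adsorption (Evans, 1993).

### A.3 Computational limits

Montanari (2014) shows that reducing data to sufficient statistics can make estimation intractable. In our lower bound the algorithm keeps the full sample, and the obstacle is removing its noise. We use statistical difference (Sahai & Vadhan, 2003; Dvir et al., 2011), instance-dependent commitments (Itoh et al., 1997), and randomized encodings (Applebaum et al., 2006). The symmetric matrices in our register construction come from the key-distribution scheme of Blom (1984).

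## B PROOFS

Clocks are almost surely distinct. We set $ae^{-a}=a^2e^{-a}=0$ at $a=\infty$.

### B.1 Score moments and thresholds

This subsection applies to every family in Proposition 3.3, with $A_t$ the set of items that can still be added.

**Lemma B.1.** For every $b\in\mathbb R^V$, we have $\mathbb E\langle b,s\rangle^2\le\sum_vb_v^2p_v$. Also,

$$I_v\le p_v,\qquad\delta_v\le\mathbb Es_v^2,\qquad \delta_v\le\sqrt{p_v(1-p_v)I_v},\qquad\sum_v\delta_v\le\sqrt{\bar L\,\mathcal I}.$$

*Proof.* The summands in (1), set to zero after termination, are martingale differences. Hence $\mathbb E\langle b,s\rangle^2\le\mathbb E\sum_tb_{y_t}^2$, which is the first claim. Jensen's inequality gives $I_v\le\mathbb Es_v^2\le p_v$. On the event $y_t=v$ we have $s_v\le1-\nu_{t,v}$. Therefore

$$\delta_v=\mathbb E[\mathbf 1\{v\in S\}s_v]\le\mathbb E\sum_t\nu_{t,v}(1-\nu_{t,v})=\mathbb Es_v^2.$$

Finally, $\delta_v=\operatorname{Cov}(\mathbf 1\{v\in S\},s_v^\star)$. Apply Cauchy–Schwarz to this covariance and then to the sum over $v$. □

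**Lemma B.2 (Two outcomes).** Fix all clocks except $T_v$.

- If $T_v>\tau_v$, then $v$ is rejected and all other decisions are those of the run without $v$.
- If $T_v<\tau_v$, then $v$ is accepted and the other decisions before $\tau_v$ are those of the run without $v$. No decision depends on the position of $T_v$ in $(0,\tau_v)$.

*Proof.* The two runs agree before $T_v$. By downward closure, $v$ is therefore accepted exactly when $T_v<\tau_v$. A rejected item has no effect.

Suppose $T_v<\tau_v$, and proceed inductively through the clocks in $(T_v,\tau_v)$. An item accepted in the run without $v$ still leaves room for $v$, so both runs accept it. An item rejected in that run is rejected in both, by downward closure. Just before $\tau_v$, the accepted set is thus that of the run without $v$, together with $v$. This determines all later decisions. □

**Validity of $\check s$.** Let $S^+\ni v$ and $S^-\not\ni v$ be the two outcomes. The law of $(\tau_v,S^+,S^-)$ does not involve $\lambda_v$. For any reward,

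$$\mathbb ER(S)=\mathbb E\bigl[(1-e^{-a_v})R(S^+)+e^{-a_v}R(S^-)\bigr].$$

Since $ae^{-a}$ is bounded, we may differentiate under the expectation:

$$\partial_{z_v}\mathbb ER(S)=\mathbb E\bigl[a_ve^{-a_v}(R(S^+)-R(S^-))\bigr]=\mathbb E[R(S)\check s_v].$$

This proves validity. Taking $R=\mathbf 1\{v\in S\}$ gives the first identity below. The bound uses $a/(1-e^{-a})\le1+a$:

$$\delta_v=\mathbb E[a_ve^{-a_v}],\qquad \mathbb E\check s_v^2=\mathbb E\frac{a_v^2e^{-a_v}}{1-e^{-a_v}}\le\delta_v+\mathbb E[a_v^2e^{-a_v}].\tag{8}$$

**Proof of Proposition 3.3.** One run without each item finds all thresholds. If $\delta_v=0$, then $a_v=\infty$ and $\check s_v=0$ almost surely. Otherwise let $\mathbb E'$ be expectation under the density $a_ve^{-a_v}/\delta_v$. Then

$$\frac{p_v}{\delta_v}\ge\mathbb E'\frac{e^{a_v}-1}{a_v}\ge\mathbb E'e^{a_v/2}\ge e^{\mathbb E'a_v/2}.$$

By (8), $\mathbb E\check s_v^2\le\delta_v(1+\mathbb E'a_v)\le p_vF(\delta_v/p_v)$, where $F(x)=2x(1+\ln(1/x))$. This function is increasing and concave on $[0,1]$. Jensen's inequality and Lemma B.1 give $\mathbb E\|\check s\|^2\le\bar LF(\sqrt\iota)$, as claimed. □

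### B.2 The race representation

**Lemma B.3.** Let $v\in U\subseteq V$, and let $S'$ be the greedy set of $G-U$. Then $U_v=U$ if and only if both of the following hold:

1. Every vertex of $U\setminus\{v\}$ is adjacent to $v$ or to an earlier vertex of $U\setminus\{v\}$.
2. No edge joins $S'$ to $U$.

In that case, $S$ is the union of $S'$ and the greedy set of $G[U]$.

*Proof.* Suppose $U_v=U$. Condition 1 holds by construction. No edge joins the final sets $S_0$ and $U$: counting $v$ as first, the later endpoint would have been treated differently. A vertex outside $U$ joins $S_0$ exactly when it has no earlier neighbor in $S_0$. Thus $S_0=S'$, and condition 2 follows.

Conversely, assume both conditions. We show by induction that the scan builds $U$ and $S'$. A vertex of $U\setminus\{v\}$ has no neighbor in $S'$ and has an undecided neighbor, so it becomes undecided. A vertex of $S'$ has no neighbor in $U\cup S'$, so it joins $S_0$. Every other vertex has an earlier neighbor in $S'$ and is discarded.

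In the actual run, another induction shows that all of $S'$ is accepted and all of $V\setminus(U\cup S')$ is rejected. Decisions inside $U$ are then those of $G[U]$. □

**Proof of Theorem 3.1.** Let the record $\mathcal R_v$ consist of $U_v$, the order on $U_v\setminus\{v\}$, and the order on $V\setminus U_v$. Its law does not involve $\lambda_v$. By Lemma B.3, the record takes a given possible value exactly when the two specified orders occur. The minimum of independent exponentials is independent of their order. Hence

$$\pi_v:=\Pr(v\text{ is first in }U_v\mid\mathcal R_v)=\lambda_v/\lambda(U_v).$$

If $v$ is first, it is accepted. Otherwise the first vertex of $U_v$ is accepted and, by condition 1, deletes $v$. In either case Lemma B.3 shows that the output, $S^+$ or $S^-$, is a function of $\mathcal R_v$. Differentiating $\mathbb ER(S)=\mathbb E[\pi_vR(S^+)+(1-\pi_v)R(S^-)]$ gives

$$\partial_{z_v}\mathbb ER(S)=\mathbb E\bigl[\pi_v(1-\pi_v)(R(S^+)-R(S^-))\bigr]=\mathbb E[R(S)\hat s_v].$$

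Thus $\hat s$ is valid, and $\delta_v=\mathbb E[\pi_v(1-\pi_v)]=\mathbb E\hat s_v^2$. Lemma B.1 supplies the inequalities.

The coordinate $\hat s_v$ is nonnegative for $v\in S$ and negative otherwise. So $\mathbb E[|\hat s_v|\mid S]=|s_v^\star|$, which is optimal by Jensen's inequality. After sorting the clocks, each $U_v$ takes one $O(n+m)$ scan. □

### B.3 Covariance of the threshold score

We prove Theorem 3.2. Validity was shown in B.1.

**Computation.** For $v\notin S$, equation (6) follows directly from Lemma B.2. For $v\in S$, the runs with and without $v$ agree on other vertices before $\tau_v$. Thus $\tau_v$ is the first clock of a neighbor that has no earlier neighbor in $S\setminus\{v\}$, which is (6). One pass over the edges stores each vertex's two earliest neighbors in $S$. A second pass evaluates (6).

**An availability identity.** The set of vertices neither accepted nor deleted at time $t$ is a Markov chain, in which each available $u$ is accepted at rate $\lambda_u$. Let $P_W(t)$ be the probability that all of a nonempty set $W$ is available. It decays exponentially, and

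$$-P_W'(t)=\sum_{u\in N[W]}\lambda_uP_{W\cup\{u\}}(t).\tag{9}$$

For an edge $vw$, and for any vertex $u$ including $u=v$, put

$$\phi_{vw}=\lambda_v\lambda_w\int_0^\infty tP_{\{v,w\}}(t)\,dt,\qquad \chi_{vu}=\lambda_v\lambda_u\sum_{w\in N(v)\cap N(u)}\lambda_w\int_0^\infty t^2P_{\{u,v,w\}}(t)\,dt.$$

A neighbor $w$ deletes $v$ at time $t$ with density $\lambda_wP_{\{v,w\}}(t)$. Also $\Pr(v\notin S\mid\tau_v)=e^{-a_v}$, and on that event $\tau_v$ is the deletion time. Therefore $\delta_v=\sum_{w\in N(v)}\phi_{vw}$ and $\chi_{vv}=\mathbb E[a_v^2e^{-a_v}]$. Equation (9) and integration by parts give

$$\sum_u\chi_{vu}\le\lambda_v\sum_{w\in N(v)}\lambda_w\int_0^\infty t^2\bigl(-P'_{\{v,w\}}(t)\bigr)dt=2\delta_v.\tag{10}$$

By (8), $\mathbb E\check s_v^2\le\delta_v+\chi_{vv}\le3\delta_v$.

**Conditioning for a pair.** Fix $u\ne v$ and condition on all other clocks. Let $\mathbb E_0$ integrate $T_u$ and $T_v$. Let $\alpha_u$ and $\alpha_v$ be the first times at which a neighbor of $u$, respectively $v$, is accepted in $G-u-v$.

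Write $f_v^\alpha$ for the function of $T_v$ equal to $\psi(\lambda_v\alpha)$ when $T_v<\alpha$ and to $-\lambda_v\alpha$ otherwise. It has mean zero. Since $\psi$ decreases, for $\alpha\le\alpha'$ we have

$$0\le\mathbb E_0\bigl[f_v^{\alpha'}\mathbf 1\{T_v<\alpha\}\bigr]\le\mathbb E_0\bigl[f_v^{\alpha}\mathbf 1\{T_v<\alpha\}\bigr]=\lambda_v\alpha e^{-\lambda_v\alpha}.\tag{11}$$

By symmetry assume $\alpha:=\alpha_u\le\alpha_v$.

**Nonadjacent vertices.** Apply Lemma B.2 to $v$ in $G-u$. If $\alpha_u<\alpha_v$, or if both are infinite, then $\tau_u=\alpha$ regardless of $T_v$. Integrating $T_v$ first gives $\mathbb E_0[\check s_u\check s_v]=0$.

Otherwise $\alpha_u=\alpha_v=\alpha<\infty$. Then $\tau_u=\alpha$ when $T_v>\alpha$, and $\tau_u$ is a constant $\alpha_u'\ge\alpha$ when $T_v<\alpha$. Hence

$$\check s_u=f_u^\alpha+\mathbf 1\{T_v<\alpha\}D_u,\qquad D_u=f_u^{\alpha'_u}-f_u^\alpha,$$

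and likewise for $v$. Three of the four terms in the product have an independent mean-zero factor. By (11), the fourth gives

$$\mathbb E_0[\check s_u\check s_v]=\mathbb E_0[D_u\mathbf 1\{T_u<\alpha\}]\;\mathbb E_0[D_v\mathbf 1\{T_v<\alpha\}]\in\bigl[0,\ \lambda_u\lambda_v\alpha^2e^{-(\lambda_u+\lambda_v)\alpha}\bigr].$$

The exponential is the conditional probability that a common neighbor deletes both $u$ and $v$ at time $\alpha$. Averaging over the other clocks yields $0\le\mathbb E[\check s_u\check s_v]\le\chi_{vu}$.

**Adjacent vertices.** Put $\varphi=\lambda_u\lambda_v\int_0^\alpha te^{-(\lambda_u+\lambda_v)t}dt$. Both vertices are available at time $t$ exactly when $T_u,T_v,\alpha>t$, so $\mathbb E\varphi=\phi_{uv}$. Split $\mathbb E_0[\check s_u\check s_v]$ into three events.

- If $T_u<\min(T_v,\alpha)$, then $\check s_u\in[0,1]$ and $\check s_v=-\lambda_vT_u$. The contribution lies in $[-\varphi,0]$.
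- If $T_v<\min(T_u,\alpha)$, the same bound holds with the roles exchanged.
- If $T_u,T_v>\alpha$, then $\check s_u=-\lambda_u\alpha$ and $\check s_v=f_v^{\alpha_v}$. By (11) and the zero mean of $f_v^{\alpha_v}$, the contribution lies in $[0,\lambda_u\lambda_v\alpha^2e^{-(\lambda_u+\lambda_v)\alpha}]\subseteq[0,2\varphi]$.

Thus $|\mathbb E[\check s_u\check s_v]|\le2\phi_{uv}$.

**Row sums.** Combining these estimates with (10),

$$\sum_u|\mathbb E[\check s_u\check s_v]|\le\delta_v+\sum_u\chi_{vu}+2\sum_{u\in N(v)}\phi_{uv}\le5\delta_v.$$

The inequality $|b_ub_v|\le(b_u^2+b_v^2)/2$ now gives (7). □

### B.4 Storing secrets in the order

Fix integers $1\le j<r$ and $k\ge4$. Let $\Sigma$ be the family of $j$-element subsets of $[r]$.

A *protocol* has $K$ *registers*, holding independent uniform values $x_i\in\Sigma$, and $P\ge1$ *probes*. A probe $o$ reads a nonempty set $\partial o$ of at most $k$ registers. Each register is read by at most three probes.

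Probes act in two rounds. Probe $o$ outputs $g_o(\kappa,x_{\partial o})$. In the first round $\kappa$ is empty. In the second round it lists the outputs of specified first-round probes. Output alphabets and complete truth tables are part of the protocol's description. The *transcript* $\Theta$ is the list of all outputs.

**Lemma B.4 (Realization by uniform greedy).** Given a protocol and $\eta\in(0,1)$, one can construct the following graph in time polynomial in the description length and $1/\eta$. Its vertices are partitioned into $\ell=rK+P$ cliques, called *cells*. There is one cell $(i,c)$ for each register $i$ and each $c\in[r]$, and one cell for each probe.

Run the unit-rate policy. Let $\Lambda$ consist of the first $J=jK+P$ accepted vertices, or all of them if there are fewer. Put $\mu=\mathbb E[\mathbf 1_\Lambda\mid S]$. Then:

(a) The pair $(\Lambda,S)$ is within total variation $\eta$ of a pair $(\Lambda^\circ,S^\circ)$ defined jointly with $x$. The set $S^\circ$ has one vertex in each cell, determines $\Theta$, and is independent of $x$ given $\Theta$. The set $\Lambda^\circ$ consists of its vertices in probe cells and in the cells $(i,c)$ with $c\in x_i$.

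(b) $\mathbb E\|s^\star-\mu\|^2\le\eta$.

(c) If $(j,r)=(1,2)$ and $b$ equals $1$ on cell $(i,1)$, $-1$ on cell $(i,2)$ and zero elsewhere, then $\mathbb E\langle b,s^\star-\mu\rangle^2\le\eta$.

*Proof.* **Tags and labels.** Put $q=\lceil2P/\eta\rceil$. For a probe $o$, let $H_o$ be the group of $\mathbb Z_q$-valued vectors indexed by patterns $\xi\in\Sigma^{\partial o}$. A *tag* of register $i$ is a tuple $\gamma=(\gamma_o)$, with one entry $\gamma_o\in H_o$ for each probe reading $i$.

A *label* of $o$ is a triple $(\kappa,y,\sigma)$. Here $\kappa$ is a possible list of seen outputs, $y$ is in the output alphabet, and $\sigma=(\sigma_{i,c})_{i\in\partial o,\,c\in[r]}$ is an array of elements of $H_o$ satisfying

$$\sum_{i\in\partial o}\ \sum_{c\in\xi_i}\sigma_{i,c}[\xi]=0\qquad\text{for every }\xi\text{ with }g_o(\kappa,\xi)\ne y.\tag{12}$$

Let $h\ge\ell$ be the total number of labels and triples $(i,c,\gamma)$. It is polynomial because $j,r,k$ are fixed. Put $M=\lceil9h^4/\eta\rceil$, and take a prime field $\mathbb F$ of order $Q\in[M^3,2M^3]$. Any $j$ of the vectors $w_c=(1,c,\dots,c^{j-1})$, $c\in[r]$, form a basis of $\mathbb F^j$.

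**The graph.** Cell $(i,c)$ contains the vertices $(i,c,f,\gamma)$, for all $f\in\mathbb F^j$ and all tags $\gamma$. A first-round probe's cell contains $M^2$ copies of each of its labels. A second-round probe's cell contains $M$ copies of each. Besides the edges within cells, join:

1. $(i,c,f,\gamma)$ and $(i,c',f',\gamma')$, if $f\cdot w_{c'}\ne f'\cdot w_c$;
2. $(i,c,f,\gamma)$ and a copy of a label $(\kappa,y,\sigma)$ of a probe $o$ reading $i$, if $\gamma_o\ne\sigma_{i,c}$;
3. a copy of a second-round label and a copy of a label of a first-round probe that it sees, if the former's $\kappa$ disagrees with the latter's output.

**The schedule.** We describe three phases, assuming that every previous pick was *scheduled*. In phase 0, the scheduled vertices are the available vertices of registers with fewer than $j$ picks. When all registers have $j$ picks, phase 1 schedules the available vertices of first-round probes. When each of these has a pick, phase 2 does the same for second-round probes.

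Suppose a register has $t\le j$ picks during phase 0. Edges of type 1 impose $t$ independent linear equations on $f$. Each unused cell therefore has exactly $Q^{j-t}$ available values of $f$, with all tags. Let $x_i$ be the set of cells picked in register $i$ when the phase ends. Compatibility of the picks means that there is a unique symmetric matrix $F_i$ with $f=F_iw_c$ for all of them. In each remaining cell, the unique available value is also $F_iw_c$.

Now consider a probe without a pick, during its phase. Its available labels are those for which $\kappa$ lists the picked outputs and $\sigma_{i,c}$ equals the picked tag entry whenever $c\in x_i$. Call these entries of $\sigma$ *fixed*. Distinct equations in (12) involve disjoint variables. For $\xi\ne x_{\partial o}$, some $\xi_i\setminus x_i$ is nonempty, so that equation contains a variable that is not fixed. Consequently, for the correct output $y=g_o(\kappa,x_{\partial o})$, every assignment of the fixed entries extends to a label.

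In phases 0, 1 and 2 there are thus at least $M^3$, $M^2$ and $M$ scheduled vertices, respectively. There are at most $hM^2$, $hM$ and $h$ other available vertices. The event $\mathcal E$ that the first $J$ picks are all scheduled satisfies

$$\Pr(\mathcal E^c)\le Jh/M\le h^2/M\le\eta/2.\tag{13}$$

After these picks, every probe $o$ has a label, with array $\sigma^o$. Each unused cell $(i,c)$ has exactly one available vertex,

$$\bigl(i,\ c,\ F_iw_c,\ (\sigma^o_{i,c})_o\bigr).\tag{14}$$

These vertices are mutually nonadjacent, so all are accepted. On $\mathcal E$, the first $J$ picks therefore determine $S$. Formula (14) also describes the register vertices picked in phase 0.

**Proof of (a).** First modify the policy so that its first $J$ picks are uniform among scheduled vertices. By (13), this costs at most $\eta/2$ in total variation. In phase 0, a register's number of available vertices depends only on its number of picks. The interleaving of registers is therefore independent of their contents. The values $x_i$, the symmetric matrices $F_i$ and the picked tags are independent and uniform. Probes in the same round share no edges. Given the earlier phases, they choose independent uniform available labels and copies.

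A label with an incorrect output must satisfy (12) for $\xi=x_{\partial o}$. That equation involves only fixed entries and holds with probability $1/q$. Modify the process again by allowing only correct outputs. This costs at most $P/q\le\eta/2$. Let $(\Lambda^\circ,S^\circ)$ be the result. Its probe labels display $\Theta$.

Condition on $x$. For each probe, the solutions of (12) form a group that depends only on $(\kappa,y)$, and hence only on $\Theta$. Restriction to the fixed entries is a surjective homomorphism. The fixed entries are uniform, and the chosen array is uniform in its fibre. Thus $\sigma^o$ is uniform on the whole group. Different probes use different tag entries, so the arrays are independent of one another, of the matrices, and of the copy indices. By (14), the conditional law of $S^\circ$ depends on $x$ only through $\Theta$.

**Proof of (b) and (c).** By (1),

$$s-\mathbf 1_\Lambda=-\sum_{t\le J}\nu_t+\sum_{t>J}(e_{y_t}-\nu_t).$$

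The last sum has mean zero given the first $J$ picks. Those picks determine whether $\mathcal E$ holds and, if it does, determine $S$. The last sum multiplied by $\mathbf 1_{\mathcal E}$ therefore has mean zero given $S$.

On $\mathcal E$ we have $\|\nu_t\|=|A_t|^{-1/2}\le M^{-1/2}$ for $t\le J$. Always, $\|s-\mathbf 1_\Lambda\|_1\le2\ell$. Since conditional expectation contracts $L^2$,

$$\bigl(\mathbb E\|s^\star-\mu\|^2\bigr)^{1/2}\le\frac J{\sqrt M}+2\ell\sqrt{\Pr(\mathcal E^c)}\le\frac{3h^2}{\sqrt M}\le\sqrt\eta.$$

For (c), work on $\mathcal E$ with $t\le J$. Up to and including the step of register $i$'s pick, its two equally large cells are fully available, so $\langle b,\nu_t\rangle=0$. Afterwards at most $h$ of its vertices remain, so $|\langle b,\nu_t\rangle|\le h/M$. Also $|\langle b,s-\mathbf 1_\Lambda\rangle|\le2\ell$ always. The same estimate applies with $Jh/M$ in place of $J/\sqrt M$. □

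### B.5 Proof of the square-root law

**Attainability.** The estimator $\hat s$ uses only the order of the clocks. At unit rates this order can be sampled from left to right given $Y$. Let $D$ be the set of deleted vertices not yet listed. List the next accepted vertex $y_t$ with probability $|A_t|/(|A_t|+|D|)$, and otherwise list a uniform member of $D$. After $y_L$, list the rest uniformly. Fair bits simulate these choices to exponentially small error in polynomial time. Since $|\hat s_v|\le1$, Theorem 3.1 gives (2) with $\Phi(\iota)=\sqrt\iota$.

**The hard problem.** An instance of $\mathsf{SD}_\eta$ is a map $C:\{0,1\}\times\{0,1\}^a\to\{0,1\}^{a'}$ in which each output bit depends on at most four input bits. For uniform $\omega$, the laws of $C(0,\omega)$ and $C(1,\omega)$ are promised to have total variation at most $\eta$ (*close*) or at least $1-\eta$ (*far*). The task is to decide which.

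For every fixed $\eta\in(0,1/3)$, this problem is $\mathsf{SZK_L}$-hard. This follows from three published results.

- Statistical difference with thresholds $1/3$ and $2/3$, for samplers whose output bits are computed by branching programs, is $\mathsf{SZK_L}$-complete (Dvir et al., 2011).
- The XOR and direct-product constructions of Sahai and Vadhan (2003) move the thresholds to $\eta$ and $1-\eta$. For fixed $\eta$ they use a constant number of copies, so the branching programs remain of polynomial size.
- A function computed by branching programs has an efficiently constructible perfect randomized encoding of locality four (Applebaum et al., 2006). The encoding determines the function value, and its law depends only on that value. Encoding the map $(b,\omega)\mapsto C_b(\omega)$ thus preserves the distance between two samplers $C_0,C_1$.

**Parameters.** Suppose $\Phi$ is attainable and $\Phi(\iota_0)<\sqrt{\iota_0}$. Choose odd $j$ and even $r$ such that

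$$\Phi(\iota_0)<\rho:=j/r<\sqrt{\iota_0}.$$

The number $d=|\Sigma|$ is even, because $j\binom rj=r\binom{r-1}{j-1}$. Identify $\Sigma$ with $\mathbb Z_d$. Let $\eta$ be a small constant and put $k=\lceil2/\eta\rceil+3$. Implicit constants below depend only on $d$ and $\Phi(1)$. We show that $\mathsf{SD}_\eta\in\mathsf{BPP}$.

**The protocol.** Given $C$, take $1+da$ independent uniform variables in $\mathbb Z_d$. The first is a secret $x_0$. The parities of the others form uniform strings $\omega_e\in\{0,1\}^a$, indexed by $e\in\mathbb Z_d$. Define

$$\mathrm{Com}=\bigl(C(\mathbf 1\{x_0=e\},\omega_e)\bigr)_{e\in\mathbb Z_d}.$$

Discard constant bits. Each remaining bit depends on at most four variables.

Place each variable at the root of a balanced binary tree of registers, with a separate leaf for each bit that uses it. For each tree edge, a first-round probe outputs the difference of its endpoints. For each bit of Com, a second-round probe reads the corresponding leaves and sees the differences along their root paths. It recovers the root values and outputs the bit. The paths have logarithmic length, so the truth tables have polynomial size.

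Let $W$ be the number of cells required so far. Add $K'=(k-1)W$ *payload* registers $x_1,\dots,x_{K'}$. Add $W$ first-round probes, the $t$-th of which outputs the consecutive differences of $x_{(t-1)(k-1)},\dots,x_{t(k-1)}$. Every register is read at most three times.

Apply Lemma B.4. Only $2W\le\eta\ell$ cells lie outside the payload registers. Hence

$$\rho\ell\le J\le(\rho+\eta)\ell,\qquad(1-\eta)\ell\le\bar L\le\ell.\tag{15}$$

The transcript consists of Com and the differences. The differences run along the edges of a forest, so they are uniform and independent of the root variables. They determine $x_i-x_0$ for every payload register.

**The statistic.** Run the algorithm of Definition 2.1 with $\varepsilon=\eta$, and set $Z=\langle X,\mathbf 1_\Lambda\rangle/\ell$. This is computable from $Y$ and $X$. In both cases $\mathbb EZ^2\le\Phi(1)+1$.

**Close instances.** The laws of Com under any two values of $x_0$ are within $2\eta$. So the posterior of $x_0$ given $\Theta$ has expected total variation at most $2\eta$ from uniform. The same holds for each payload register. Write $\Pr(c\in x_i\mid\Theta)=\rho+\Delta_c$. The $\Delta_c$ sum to zero, and each is bounded in absolute value by that total variation. Therefore

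$$\mathbb E\sum_{c\in[r]}\Pr(c\in x_i\mid\Theta)^2\le r(\rho^2+2\eta).$$

By Lemma B.4(a), $\mathbb E\|\mathbb E[\mathbf 1_{\Lambda^\circ}\mid S^\circ]\|^2\le(\rho^2+3\eta)\ell$.

To transfer this bound, note that any random vector $\zeta$ with $\|\zeta\|^2\le c$ satisfies

$$\mathbb E\|\mathbb E[\zeta\mid S]\|^2=\max_{\|f(\cdot)\|^2\le c}\mathbb E\bigl[2\langle\zeta,f(S)\rangle-\|f(S)\|^2\bigr].\tag{16}$$

The integrand lies in $[-3c,c]$. Changing the joint law by $\eta$ in total variation thus changes the value by at most $4c\eta$. Hence $\mathbb E\|\mu\|^2\le(\rho^2+7\eta)\ell$.

Lemma B.4(b) and (15) now give $\iota\le\rho^2+O(\sqrt\eta)$, which is at most $\iota_0$ for small $\eta$. By (2), monotonicity of $\Phi$ and Cauchy–Schwarz,

$$\mathbb EZ\le\sqrt{(\Phi(\iota_0)+\eta)(\rho+\eta)}.\tag{17}$$

**Far instances.** Some test, not necessarily efficient, distinguishes $C(0,\omega)$ from $C(1,\omega)$ with error probabilities summing to at most $\eta$. Applied to every block of Com, it recovers $x_0$, and hence all payload values, except with probability $d\eta$.

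Use these values to guess which payload vertices of $S$ belong to $\Lambda$. The squared error of the guessed indicator vector is always at most $\ell$. For the ideal pair it is at most $\eta\ell$ when decoding succeeds. Since $\mu$ is the best predictor from $S$,

$$\mathbb E\|\mathbf 1_\Lambda-\mu\|^2\le(d+2)\eta\ell.$$

As $\mathbb E|\Lambda|\ge(1-\eta)\rho\ell$, it follows that $\mathbb E\|\mu\|^2\ge(\rho-(d+3)\eta)\ell$. Now write

$$\ell\,\mathbb EZ=\mathbb E\|\mu\|^2+\mathbb E\langle\mathbb E[X\mid S]-\mu,\mu\rangle+\mathbb E\langle X,\mathbf 1_\Lambda-\mu\rangle.$$

By (2) and Lemma B.4(b), the second term has absolute value at most $(\sqrt{\eta\ell}+\sqrt\eta)\sqrt\ell$. The third has absolute value at most $\ell\sqrt{(\Phi(1)+1)(d+2)\eta}$. Therefore

$$\mathbb EZ\ge\rho-O(\sqrt\eta).\tag{18}$$

**Decision.** Since $\sqrt{\Phi(\iota_0)\rho}<\rho$, a sufficiently small fixed $\eta$ leaves a constant gap between (17) and (18). By Chebyshev's inequality, a constant number of independent copies of $Z$ decides the instance with error at most $1/4$. The graph has polynomial size. Orders can be drawn exactly by rejection sampling, and a polynomial time limit adds negligible error. Thus $\mathsf{SD}_\eta\in\mathsf{BPP}$, and $\mathsf{SZK_L}\subseteq\mathsf{BPP}$. This proves Theorem 3.4. □

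### B.6 Parameter gradients

**Proof of Proposition 3.5.** Condition on $S_1,\dots,S_N$. The coefficients $c_i$ become constants, and the scores remain independent with means $s^\star(S_i)$. So $g^\star$ is the conditional mean of $\check g$. It is unbiased because $\mathbb E[R_{i'}s^\star(S_i)]=0$ for $i'\ne i$. By total covariance and $|c_i|\le1$,

$$\operatorname{Cov}(\check g)-\operatorname{Cov}(g^\star)=\frac1{N^2}\sum_iB_\theta^{\mathsf T}\,\mathbb E\bigl[c_i^2\operatorname{Cov}(\check s^{(i)}\mid S_i)\bigr]B_\theta\preceq\frac1NB_\theta^{\mathsf T}\operatorname{Cov}(\check s)B_\theta.$$

The middle expression is positive semidefinite. Apply (7). □

**Proof of Proposition 3.6.** We may assume $\varepsilon<1$. Use the graph of B.5 with $(j,r)=(1,2)$, and take $b$ as in Lemma B.4(c) for the register $x_0$. Its support is two cliques, so Lemma B.1 gives $\mathbb E\langle b,s\rangle^2\le\sum_vb_v^2p_v\le2$. Also $\mathbb Eg^2=O(1)$. Put $\beta=\langle b,\mathbf 1_\Lambda\rangle\in[-1,1]$. For the ideal pair, $\beta$ is the sign that encodes $x_0$.

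On far instances, the decoder gives $\mathbb E(\beta-\mathbb E[\beta\mid S])^2\le12\eta$, while $\mathbb E\beta^2\ge1-\eta$. Lemma B.4(c) and the decomposition preceding (18) yield $\mathbb E[g\beta]\ge1-O(\sqrt\eta)$.

On close instances, the ideal conditional mean of $\beta$ has second moment at most $4\eta$. By (16), $\mathbb E(\mathbb E[\beta\mid S])^2\le8\eta$. Lemma B.4(c) then gives $\mathbb E\langle b,s^\star\rangle^2\le\varepsilon$ for small $\eta$. If the conclusion failed, every close instance would have $\mathbb Eg^2<1-\varepsilon$, and so $\mathbb E[g\beta]\le\sqrt{1-\varepsilon}$. For sufficiently small fixed $\eta$, averaging independent copies of $g\beta$ would decide $\mathsf{SD}_\eta$, contrary to the assumption. □
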